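\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\set}{\mathcal}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Hb}{H_{\textnormal{b}}}
\newcommand{\Cobl}{C_{\textnormal{obl}}}
\newcommand{\Ccrib}{C_{\textnormal{crib}}}
\newcommand{\Ccog}{C_{\textnormal{cog}}}

\begin{document}

\title{The Worst-Case Loss of a Rate-Limited Cribbing Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper describes the IID state of a discrete memoryless channel to the
encoder, causally and using one of $k\geq 2$ symbols per channel use. The
capacity when it cribs the past channel inputs is shown to be at least
$k/(2k-1)$ times the capacity when it is told the message. For one bit of help
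this fraction is two thirds, and for no $k$ can it be improved. All the possible
limiting ratios between the message-oblivious, cribbing, and message-cognizant
capacities are also found, for fixed $k$ and as the last of these tends to
infinity.
\end{abstract}

\section{Introduction}

A causal helper for a state-dependent channel observes the states as they occur
and, just before Time~$i$, hands the encoder a symbol $T_i$ from a fixed set of
cardinality $k$. It is called message-oblivious if $T_i$ depends only on the
states $S^i=(S_1,\ldots,S_i)$, cribbing if $T_i$ may also depend on the past
inputs $X^{i-1}$, and message-cognizant if $T_i$ may depend on $S^i$ and on the
message. The corresponding capacities satisfy $\Cobl\leq\Ccrib\leq\Ccog$.

When $k$ suffices to name the state, all three equal the capacity found by
Shannon~\cite{Shannon}. Even $k=2$ can be worth a great deal: Jafar
\cite[Theorem~3]{Jafar} showed that a single bit of causal state information can
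increase capacity by arbitrarily many bits.

For general $k$, Lapidoth and Wang~\cite{LW} computed $\Ccog$ and showed that it
can exceed $\Cobl$. Lapidoth and Steinberg~\cite{LS} then introduced the
cribbing helper, after the cribbing encoders of Willems and van der
Meulen~\cite{WvdM}, and computed $\Ccrib$. For a channel from~\cite{LW} with
$k=2$ they proved that
\begin{equation}\label{eq:known}
 \Cobl=\log 3<5/3\leq\Ccrib<2=\Ccog .
\end{equation}
(Logarithms are to base two throughout.) This separation raises three questions:
\begin{enumerate}
\item How large a fraction of $\Ccog$ can be lost because the helper must learn
the message by cribbing?
\item How does the answer depend on the amount of help?
\item Which proportions between the three capacities are possible?
\end{enumerate}

A first estimate is easy. The encoder can spell out the message to the helper and
only then address the receiver, and this achieves at least half of $\Ccog$. We are not
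aware of a better general bound, nor of a published example with a wider gap
between $\Ccrib$ and $\Ccog$ than that in~\eqref{eq:known}, where the ratio
turns out to be about $0.886$.

Here we shall show that the infimum of $\Ccrib/\Ccog$ over all finite-alphabet
channels with $\Ccog>0$ is exactly $k/(2k-1)$. The lower bound holds for every
such channel, with no additive correction. We also answer the third question for
fixed $k$ in the limit as $\Ccog\to\infty$. In this limit cribbing can multiply
the message-oblivious capacity by $k$, and by no more.

The constant can be explained as follows. A channel use on which the helper and
the encoder act in concert is worth $\Ccog$ to the receiver and nothing to the
helper. We show that a use on which the encoder ignores the help can be made
worth $\Ccog$ to the helper while still being worth roughly $\Ccog/k$ to the
receiver, or else worth correspondingly more to the helper. Mixing the two kinds
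in the proportion $k-1$ to $k$ gives the constant. The main task is to find the
input distribution for uses of the second kind. When $\Ccog$ is large, we weight
each letter by its share of the information in an optimal message-cognizant
scheme.

\section{Problem Statement and Main Results}

The channel $W_{Y|XS}$ has finite input, state, and output alphabets $\set X$,
$\set S$, and $\set Y$, and its states are IID $\sim P_S$. The description
alphabet $\set T$ has cardinality $k\geq2$. We set
\begin{equation}
 \theta=1-\frac1k,\qquad\text{so}\qquad \frac{k}{2k-1}=\frac1{1+\theta}.
\end{equation}
To send the message $m$, the encoder produces $X_i=f_i(m,T^i)$. The help $T_i$ is
$h_i(S^i)$, $h_i(X^{i-1},S^i)$, or $h_i(m,S^i)$ according to whether the helper is
message-oblivious, cribbing, or message-cognizant. The decoder observes only
$Y^n$, and capacities are defined with respect to the average probability of
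error. With $C_0$ denoting the capacity without help,
\begin{equation}\label{eq:order}
 C_0\leq\Cobl\leq\Ccrib\leq\Ccog\leq\log|\set X| .
\end{equation}

We rely on three known results. By \cite[Theorem~1]{LS},
\begin{equation}\label{eq:crib}
 \Ccrib=\max\min\bigl\{I(UV;Y),\,I(U;X|VT)\bigr\},
\end{equation}
where the maximum is over finite-valued $U,V$ and joint PMFs of the form
\begin{equation}\label{eq:form}
 P_S\,P_{UV}\,P_{T|VS}\,P_{X|UVT}\,W_{Y|XS}.
\end{equation}
By \cite[Theorem~4]{LW}, $\Ccog$ is the maximum of $I(U;Y)$ with $U$ independent
of $S$, $T=h(U,S)$, and $X=f(U,T)$. Equivalently,
\begin{equation}\label{eq:cog}
 \Ccog=\max I(G;Y),\qquad X=G(S),
\end{equation}
where $G$ is a random mapping from $\set S$ to $\set X$ that is independent of
$S$ and whose range has at most $k$ elements. Finally, revealing the states to
the decoder and applying \cite[Theorem~6]{LW} gives
\begin{equation}\label{eq:obl}
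 \Cobl\leq\max I(X;Y|S),
\end{equation}
where the maximum is over PMFs of the form $P_S\,P_{T|S}\,P_{X|T}\,W_{Y|XS}$.

Spelling out the message to the helper at $\log|\set X|$ bits per channel use,
and then using a code for a message-cognizant helper, shows that for
$|\set X|\geq2$
\begin{equation}\label{eq:easy}
 \Ccrib\geq\frac{\Ccog\,\log|\set X|}{\Ccog+\log|\set X|}\geq\frac12\,\Ccog .
\end{equation}
Our main result gives the optimal constant.

\begin{theorem}\label{th:main}
For every finite-alphabet memoryless state-dependent channel and every $k\geq2$,
\begin{equation}\label{eq:main}
 \Ccrib\geq\frac{k}{2k-1}\,\Ccog .
\end{equation}
Moreover, for no $k$ can the constant be increased, even among channels whose
output is a deterministic function of the input and state.
\end{theorem}

\begin{theorem}\label{th:region}
Fix $k\geq2$. There exists a sequence of finite-alphabet channels along which
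\[
 \Ccog\to\infty,\qquad \Cobl/\Ccog\to a,\qquad \Ccrib/\Ccog\to b
\]
if, and only if,
\begin{equation}\label{eq:region}
 \frac1k\leq a\leq b\leq1\qquad\text{and}\qquad b\geq\frac{k}{2k-1}.
\end{equation}
Moreover, with $\Hb$ denoting the binary entropy function, every such channel
satisfies
\begin{equation}\label{eq:nohelp}
 C_0\geq\frac1k\,\Ccog-\Hb(1/k).
\end{equation}
\end{theorem}

The proofs are in Sections~\ref{sec:main} and~\ref{sec:region}. We shall write
$\eta(u)=u\log(1/u)$ for $u\geq0$ and
\[
 \omega=\frac{\log e}{e}=0.53073\ldots,\qquad \delta=2\omega-1=0.06147\ldots
\]
Expressions of the form $0\log(\cdot)$ are zero. We repeatedly use the inequality
$\log v\leq\omega v$ in the forms
\begin{equation}\label{eq:basic}
 u\log\frac vu\leq\omega v,\qquad \eta(u)\leq\omega,\qquad v\geq\log\frac v\omega
 \qquad(u,v\geq0).
\end{equation}

\section{Examples}\label{sec:ex}

\subsection{The Example of Lapidoth and Wang}

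The channel behind~\eqref{eq:known} is \cite[Example~7]{LW}. Its input is a pair
of bits $(A,B)$, its state is a pair of independent uniform bits
$(S^{(0)},S^{(1)})$, its output is $Y=(A,B\oplus S^{(A)})$, and $k=2$. We first
close the gap in~\eqref{eq:known}.

\begin{proposition}
For this channel $\Ccrib=2-p^\star\approx1.7729$, where $p^\star$ is the solution
in $(0,1/2)$ of $\Hb(p)=1-p$.
\end{proposition}

\begin{IEEEproof}
Let $V$ be a uniform bit, let $A$ be the result of flipping $V$ with probability
$p^\star$, and let $\tilde U$ be a uniform bit independent of both. Take
$U=(A,\tilde U)$, $T=S^{(V)}$, and $X=(A,\tilde U\oplus T)$. (These are the
mappings of~\cite{LS} with a different law for $(U,V)$.) Then $Y$ is uniform,
$H(Y|UV)=p^\star$, and $I(U;X|VT)=1+\Hb(p^\star)$. Both terms in~\eqref{eq:crib}
thus equal $2-p^\star$.

Conversely, consider any PMF of the form~\eqref{eq:form}. Given $(V,T)=(v,t)$,
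the state is independent of $(U,X)$. Let $p$ be the conditional probability that
$A=1$, and let $e_j\in[0,1]$ be the conditional entropy of $S^{(j)}$; these are
functions of $(v,t)$. Since $\E[e_0+e_1]\geq H(S|VT)\geq1$,
\[
 H(Y|UV)\geq H(Y|UVTX)=\E\bigl[(1-p)e_0+pe_1\bigr]
 \geq\E\Bigl[\frac{e_0+e_1}2-\Bigl|p-\frac12\Bigr|\Bigr]\geq\bar p,
\]
where $\bar p=\E[\min\{p,1-p\}]\leq 1/2$. By concavity, $H(A|VT)\leq\Hb(\bar p)$.
The minimum in~\eqref{eq:crib} is therefore at most
$\min\{2-\bar p,1+\Hb(\bar p)\}\leq2-p^\star$.
\end{IEEEproof}

\subsection{An Extremal Family}\label{sec:family}

The next family combines the input-addressed state of \cite[Examples~7
and~9]{LW} with state-controlled erasures as in~\cite{Jafar}. What widens the gap
is that the number of state components grows while the help stays fixed.

Let $N,N_1,N_2$ be positive integers. The state is $S=(S^{(1)},\ldots,S^{(N)})$,
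with components that are IID and uniform over $[1:k]$. There are three kinds of
inputs:
\begin{itemize}
\item \emph{Pairs} $(A,B)\in[1:N]\times[1:k]$. The output is $A$ if $B=S^{(A)}$
(a hit) and is an erasure otherwise (a miss).
\item $N_1$ \emph{clean} letters, each of which produces its own output symbol.
\item $N_2$ \emph{mute} letters, each of which produces an erasure.
\end{itemize}

\begin{lemma}\label{lem:family}
For these channels and every $\tau\in[0,\theta]$,
\begin{gather}
 \log N\leq\Ccog\leq\log(N+N_1+1),\label{eq:excog}\\
 \log N_1\leq\Cobl\leq\max\Bigl\{\frac1k\log N,\ \log N_1\Bigr\}+O(1),\label{eq:exobl}\\
 (1+\tau)\,\Ccrib\leq\max\bigl\{\log N,\ (1+\tau)\log N_1,\ \tau\log N_2\bigr\}+O(1),
 \label{eq:excrib}
\end{gather}
where the $O(1)$ terms depend only on $k$.
\end{lemma}

\begin{IEEEproof}
A helper that knows $A$ can supply $S^{(A)}$, and $|\set Y|=N+N_1+1$. This
gives~\eqref{eq:excog}. The clean letters give the lower bound
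in~\eqref{eq:exobl}.

For the remaining bounds, consider any PMF of the form
$P_S\,P_V\,P_{T|VS}\,P_{X|VT}\,W_{Y|XS}$. This covers~\eqref{eq:form} with $U$
summed out, and it covers~\eqref{eq:obl} with $V$ constant. Let $p_{\rm h}$,
$p_{\rm m}$, $p_1$, $p_2$ be the probabilities of a hit, a miss, a clean letter,
and a mute letter. Let
\[
 \Lambda=\log\frac1{P_{X|VT}(X|V,T)},
\]
and let $\Lambda_{\rm h},\Lambda_{\rm m},\Lambda_1,\Lambda_2$ be the expectations
of $\Lambda$ times the indicators of these four events. Their sum is $H(X|VT)$.
If $X$ is confined to $K$ letters on an event $\set E$, then
$\E[2^\Lambda 1_{\set E}]\leq K$, so by Jensen's inequality
\begin{equation}\label{eq:count}
 \E[\Lambda 1_{\set E}]\leq\Pr(\set E)\log K+\omega .
\end{equation}

We claim that the help can hardly raise the share of the hits above $1/k$:
\begin{equation}\label{eq:hits}
 \Lambda_{\rm h}\leq\frac1k(\Lambda_{\rm h}+\Lambda_{\rm m})+2\omega .
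\end{equation}
To see this, define
\[
 \xi_{v,t}(s)=\sum_{i=1}^N\sum_{j=1}^k\eta\bigl(P_{X|VT}((i,j)|v,t)\bigr)
 \Bigl(1\{s^{(i)}=j\}-\frac1k\Bigr),
\]
so that $\Lambda_{\rm h}-(\Lambda_{\rm h}+\Lambda_{\rm m})/k=\E[\xi_{V,T}(S)]$.
For fixed $(v,t)$ and under $P_S$, the $N$ terms of the outer sum are independent
and centered. Since $\eta(p)^2=4p\,\eta(\sqrt p)^2\leq4\omega^2p$,
\[
 \E\bigl[\xi_{v,t}(S)^2\bigr]\leq\frac1k\sum_{i,j}
 \eta\bigl(P_{X|VT}((i,j)|v,t)\bigr)^2\leq\frac{4\omega^2}k .
\]
As $V$ is independent of $S$, we obtain
$\E[\xi_{V,T}(S)^2]\leq\sum_t\E[\xi_{V,t}(S)^2]\leq4\omega^2$, which
implies~\eqref{eq:hits}.

Rewriting~\eqref{eq:hits} as
$\theta(\Lambda_{\rm h}+\Lambda_{\rm m})\leq\Lambda_{\rm m}+2\omega$ and
using~\eqref{eq:count},
\[
 H(X|VT)\leq\frac{p_{\rm m}}\theta\log N+p_1\log N_1+p_2\log N_2+O(1).
\]
Also $H(Y)\leq p_{\rm h}\log N+p_1\log N_1+\log3$. For $\tau\leq\theta$ we thus
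have
\[
 H(Y)+\tau H(X|VT)\leq(p_{\rm h}+p_{\rm m})\log N+p_1(1+\tau)\log N_1
 +p_2\,\tau\log N_2+O(1).
\]
The left-hand side is at least $1+\tau$ times the minimum in~\eqref{eq:crib},
so~\eqref{eq:excrib} follows.

Finally, let $V$ be constant. Given the state, each output other than the
erasure is produced by exactly one input. Hence
\begin{align*}
 I(X;Y|S)&\leq\log k+H(Y|ST)\leq\log k+\Lambda_{\rm h}+\Lambda_1+\omega\\
 &\leq\frac{p_{\rm h}+p_{\rm m}}k\log N+p_1\log N_1+O(1),
\end{align*}
where the last step uses~\eqref{eq:hits} and~\eqref{eq:count}. In view
of~\eqref{eq:obl}, this establishes~\eqref{eq:exobl}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

\subsection{Direct Part}

Write $c=\Ccog$, assume $c>0$, and fix a $G$ achieving~\eqref{eq:cog}.
In~\eqref{eq:crib} we always take $V=G$ and let $T$ be the index of $G(S)$ in the
range of $G$, so $(V,T)$ determines $G(S)$. The variable $U$ will be independent
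of $(V,S)$, and $X$ will be a function of $(U,V,T)$, so $I(U;X|VT)=H(X|VT)$.

We first dispose of the case $c\leq2$. We then reduce~\eqref{eq:main} to the
existence of an input PMF with three properties, and we construct this PMF
separately for $2\leq c\leq2k$ and for $c\geq2k$.

\subsubsection{Small capacities}
Let $c\leq2$. Identify $\set X$ with the integers modulo $|\set X|$, and let
$X=G(S)+U$, where $U$ is zero with probability $2/3$ and is otherwise uniform
over the nonzero residues. Then $I(UV;Y)\geq I(V;Y|U)\geq2c/3$, and
\[
 H(X|VT)=H(U)=\frac13\log\Bigl(\frac{27}4\bigl(|\set X|-1\bigr)\Bigr)
 \geq\frac23\log\min\{|\set X|,4\}\geq\frac{2c}3 .
\]
Since $2/3\geq k/(2k-1)$, this proves~\eqref{eq:main}. From now on $c\geq2$.

\subsubsection{The mixing scheme}
For a PMF $\pi$ on $\set X$, let $I(\pi)$ denote $I(X;Y)$ when $X\sim\pi$ is
independent of $S$. Let
\[
 \Gamma=\begin{cases}4/3&\text{if }k=2\\ 7/5&\text{if }k\geq3,\end{cases}
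\]
so $\theta\Gamma=2/3$ in the former case and $\theta\Gamma\geq14/15$ in the
latter.

\begin{lemma}\label{lem:mix}
If $c\geq2$ and some PMF $\pi$ satisfies
\begin{subequations}\label{eq:good}
\begin{align}
 H(\pi)&\geq c\label{eq:g1}\\
 \max_x\pi(x)&\leq\omega/c\label{eq:g2}\\
 I(\pi)+\theta H(\pi)&\geq c-\theta\Gamma,\label{eq:g3}
\end{align}
\end{subequations}
then \eqref{eq:main} holds.
\end{lemma}

\begin{IEEEproof}
Let $r=c/(1+\theta)$ and $\beta=r/(H(\pi)+\Gamma)\in(0,1)$. With probability
$1-\beta$ let $U$ be a special symbol $\star$ and $X=G(S)$. With probability
$\beta$ let $U$ be drawn from $\pi$ and $X=U$. A switch between two modes also
appears in the example of~\cite{LS}, where it is part of $V$. Here it is part of
$U$, so it conveys information to the helper, and this will pay for the term
$\theta\Gamma$.

Conditioning on whether or not $U=\star$ and using~\eqref{eq:g3},
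\[
 I(UV;Y)\geq(1-\beta)c+\beta I(\pi)\geq c-\beta\theta\bigl(H(\pi)+\Gamma\bigr)
 =c-\theta r=r .
\]
It remains to show that $H(X|VT)\geq r$. Let $\rho=(1-\beta)/\beta$. Given a value
of $(V,T)$ for which $G(S)=x$, the input equals $x$ with probability
$\beta(\rho+\pi(x))$ and equals $x'\neq x$ with probability $\beta\pi(x')$. Its
entropy is then $\beta\bigl(H(\pi)+\gamma(\rho,\pi(x))\bigr)$, where
\[
 \gamma(\rho,p)=\eta(\rho+p)-\eta(p)-\eta(\rho+1)
 =\int_p^1\log\Bigl(1+\frac\rho u\Bigr)\,du .
\]
It thus suffices that $\gamma(\rho,\pi(x))\geq\Gamma$ for all $x$. The function
$\gamma$ increases in $\rho$ and decreases in $p$, and by \eqref{eq:g1}
and~\eqref{eq:g2},
\begin{equation}\label{eq:rho}
 \rho\geq\theta+\frac{(1+\theta)\Gamma}c,\qquad
 \pi(x)\leq p_c:=\frac8{15c}\leq\frac4{15}.
\end{equation}

For $k=2$ the first bound reads $\rho\geq\rho_c:=\frac12+\frac{15}4p_c$. We
therefore need $g(p):=\gamma(\frac12+\frac{15}4p,\,p)\geq4/3$ on $(0,4/15]$. We
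have
\[
 g''(p)=\frac{(4-95p)\log e}{p\,(2+19p)(2+5p)} .
\]
On $(0,4/95]$ the function $g$ is convex and lies above its tangent at $1/75$.
Since $g(1/75)=1.3633\ldots$ and $g'(1/75)=0.074\ldots$, it exceeds $1.36$ there.
On $[4/95,4/15]$ it is concave, and $g(4/15)=1.3458\ldots$ Hence $g>4/3$
throughout.

For $k\geq3$, \eqref{eq:rho} gives $\rho\geq\rho_c+1/6$. Since
$\partial\gamma/\partial\rho=\log\frac{1+\rho}{p+\rho}$ decreases in both
arguments, and since $\rho_c+1/6\leq5/3$,
\[
 \gamma(\rho,p_c)\geq g(p_c)+\frac16\log\frac{40}{29}>\frac43+\frac1{15}=\frac75 .
\]
In both cases $H(X|VT)\geq\beta(H(\pi)+\Gamma)=r$.
\end{IEEEproof}

\subsubsection{Lists}\label{sec:lists}
This step assumes only that $|\set X|\geq k$. Extend the range of each mapping
$g$ to a set $\set L(g)\subseteq\set X$ of exactly $k$ letters. Under the joint
law of $(G,S,X,Y)$ in~\eqref{eq:cog}, define
\[
 \nu(x)=\Pr\bigl[x\in\set L(G)\bigr],\qquad
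 \nu(x|y)=\Pr\bigl[x\in\set L(G)\,\big|\,Y=y\bigr],
\]
with $\nu(x|y)=\nu(x)$ if $y$ has probability zero. Each of these sums over $x$
to $k$.

Given $(X,S,Y)=(x,s,y)$, the PMF of $G$ is $P_G(g)\,1\{g(s)=x\}/P_{X|S}(x|s)$. By
Jensen's inequality,
\[
 \E\Bigl[\log\frac{P_{G|Y}(G|Y)}{P_G(G)}\,\Big|\,x,s,y\Bigr]
 \leq\log\frac{\sum_{g:\,g(s)=x}P_{G|Y}(g|y)}{P_{X|S}(x|s)}
 \leq\log\frac{\nu(x|y)}{P_{X|S}(x|s)},
\]
and consequently
\begin{equation}\label{eq:list}
 c\leq\E\Bigl[\log\frac{\nu(X|Y)}{P_{X|S}(X|S)}\Bigr].
\end{equation}

We next split the right-hand side among the input letters. For $x$ with
$\nu(x)>0$, let $\E_x$ denote expectation over $(S,Y)\sim P_S(s)W_{Y|XS}(y|x,s)$,
which is their law when $x$ is sent without help. Define the random variables
\[
 \psi=\frac{P_{X|S}(x|S)}{\nu(x)}\in[0,1],\qquad
 Z=\frac{\nu(x|Y)}{\nu(x)}\in\Bigl[0,\frac1{\nu(x)}\Bigr]
\]
and the numbers
\[
 q(x)=\E_x[\psi],\qquad D(x)=\E_x\Bigl[\psi\log\frac Z\psi\Bigr],\qquad
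 J(x)=\E_x\bigl[\log(Z+k-1)\bigr].
\]
These are finite because, almost surely, $Z>0$ whenever $\psi>0$. Henceforth we
drop the argument $x$, and unindexed sums are over the letters of positive
weight. We have
\begin{equation}\label{eq:sums}
 \sum\nu=k,\qquad\sum\nu q=1,\qquad\sum\nu D\geq c,
\end{equation}
the last being~\eqref{eq:list}. From $Z\leq1/\nu$ and the concavity of $\eta$,
\begin{equation}\label{eq:Dq}
 D\leq q\log\frac1{\nu q}.
\end{equation}
The log-sum inequality gives
\begin{equation}\label{eq:logsum}
 \log(Z+k-1)\geq\psi\log\frac Z\psi+(1-\psi)\log(k-1)+\eta(1-\psi),
\end{equation}
so
\begin{equation}\label{eq:JD}
 J\geq D+(1-q)\log(k-1).
\end{equation}

Finally, recall the bound $I(X;Y)\geq\E[\log(\Phi(X|Y)/P_X(X))]$, which holds for
every conditional PMF $\Phi$ and underlies Blahut's algorithm~\cite{Blahut}. We
use it with $\Phi(x|y)=\bigl(\nu(x|y)+(k-1)\nu(x)\bigr)/k^2$. For every PMF of
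the form $\pi(x)=\nu(x)w(x)$ it yields
\begin{equation}\label{eq:var}
 I(\pi)\geq\sum\pi\,\bigl(J-\log(k^2w)\bigr).
\end{equation}

\subsubsection{Moderate capacities}
Let $2\leq c\leq2k$, and let $\pi$ be uniform. Then \eqref{eq:g1} holds
by~\eqref{eq:order}, and \eqref{eq:g2} holds because
$c/|\set X|\leq c\,2^{-c}\leq\omega$. With $\sigma=2^c/|\set X|\in(0,1]$,
\begin{equation}\label{eq:unif}
 I(\pi)+\theta H(\pi)-c=I(\pi)+\theta\log\frac1\sigma-\frac ck .
\end{equation}
If $c<\log(2k)$, then $k\geq3$, and \eqref{eq:unif} is at least
$-(\log6)/3>-14/15$, as required.

Suppose then that $c\geq\log(2k)$, so $|\set X|\geq2k$. Applying Jensen's
inequality to~\eqref{eq:list},
\[
 2^c\leq\sum_{x,s,y}P_S(s)\,W_{Y|XS}(y|x,s)\,\nu(x|y).
\]
As in the usual converse for list decoding, consider the test that accepts
$(x,y)$ with probability $\nu(x|y)$. Under the joint law of a uniform unassisted
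input and its output, it accepts with probability at least $\sigma$. Under the
product of the marginals, it accepts with probability $k/|\set X|\leq\sigma$. By
the data processing inequality for relative entropy,
\[
 I(\pi)\geq\sigma\log\frac{\sigma}{k/|\set X|}
 +(1-\sigma)\log\frac{1-\sigma}{1-k/|\set X|}
 \geq\sigma(c-\log k)-\eta(\bar\sigma),
\]
where $\bar\sigma=1-\sigma$. Thus \eqref{eq:unif} is at least $\Delta(c)$, where
\[
 \Delta(u)=\sigma(u-\log k)-\eta(\bar\sigma)+\frac12\log\frac1\sigma-\frac uk .
\]
For fixed $\sigma$ this is affine in $u$, so it suffices to bound it at
$u=\log(2k)$ and at $u=2k$. At the former, we use $\log(2k)\leq k$,
$\log(1/\sigma)\geq\bar\sigma\log e$, and~\eqref{eq:basic}:
\[
 \Delta\bigl(\log(2k)\bigr)\geq-\bar\sigma\log\frac{2e^{-1/2}}{\bar\sigma}
 \geq-2e^{-1/2}\omega>-0.65 .
\]
At the latter, we use $2k-\log k\geq3$ and two instances of~\eqref{eq:basic},
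namely $\eta(\bar\sigma)\leq2\omega-\bar\sigma=\sigma+\delta$ and
$4\sigma\geq\log(4\sigma/\omega)$:
\[
 \Delta(2k)\geq2\sigma+\frac12\log\frac1\sigma-2-\delta
 \geq\frac12\log\frac4\omega-2-\delta>-0.61 .
\]
Both bounds exceed $-2/3\geq-\theta\Gamma$, so \eqref{eq:g3} holds.

\subsubsection{Large capacities}
Let $c\geq2k$. With $D^+=\max\{D,0\}$, choose
\begin{equation}
 \pi=\nu w,\qquad w=\frac{D^+}{\sum\nu D^+}.
\end{equation}
On the support of $\pi$ we have $q>0$, and we set $z=w/q$. There, by
\eqref{eq:sums} and~\eqref{eq:Dq},
\begin{equation}\label{eq:cw}
 cw\leq D\leq q\log\frac1{\nu q}.
\end{equation}
Multiplying by $\nu$ gives $c\pi\leq\eta(\nu q)\leq\omega$, which
is~\eqref{eq:g2}.

Define $d_1,d_2\geq0$ by $d_1^2=\sum\nu\,(w-1/k)^2$ and $d_2^2=\sum\nu\,(w-q)^2$.
From $\sum\nu w=1$, \eqref{eq:sums}, and $q\leq1$,
\begin{equation}\label{eq:mom}
 \sum\pi w=\frac1k+d_1^2,\qquad
 \sum\pi z=1+\sum_{q>0}\nu\,\frac{(w-q)^2}q\geq1+d_2^2 .
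\end{equation}
By~\eqref{eq:cw}, $\log(1/\pi)\geq cz-\log z\geq c+(c-\log e)(z-1)$. Hence
\begin{equation}\label{eq:Hpi}
 H(\pi)\geq c+(c-\log e)\,d_2^2,
\end{equation}
which implies~\eqref{eq:g1}. Only \eqref{eq:g3} remains.

\medskip\noindent\underline{The case $k\geq3$}.
Let $\ell=\log(k-1)$. By \eqref{eq:var}, \eqref{eq:JD}, and~\eqref{eq:cw},
\[
 I(\pi)\geq\sum\pi\,\bigl(cw+(1-q)\ell-\log k-\log(kw)\bigr).
\]
Here $\sum\pi\log(kw)\leq(\log e)\sum\pi(kw-1)=kd_1^2\log e$. Moreover, since
$\sum\nu(q-w)=0$, the Cauchy--Schwarz inequality gives
\[
 \sum\pi q=\sum\pi w+\sum\nu\Bigl(w-\frac1k\Bigr)(q-w)\leq\frac1k+d_1^2+d_1d_2 .
\]
Combining these with \eqref{eq:Hpi} and with $\Hb(1/k)=\log k-\theta\ell$,
\begin{align*}
 I(\pi)+\theta H(\pi)
 &\geq c-\Hb(1/k)+(c-k\log e-\ell)\,d_1^2-\ell\,d_1d_2+\theta(c-\log e)\,d_2^2\\
 &\stackrel{(a)}\geq c-\Hb(1/k)+k\bigl(0.15\,d_1^2-0.4\,d_1d_2+d_2^2\bigr)\\
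 &\stackrel{(b)}\geq c-\Hb(1/3),
\end{align*}
where $(a)$ holds because $c\geq2k$, $\theta\geq2/3$, and $\log(k-1)\leq0.4k$ for
all integers $k\geq3$; and $(b)$ holds because the quadratic form is
nonnegative. As $\Hb(1/3)<0.92<14/15$, this proves~\eqref{eq:g3}.

\medskip\noindent\underline{The case $k=2$}.
Now $\Hb(1/k)=1$ exceeds $\theta\Gamma=2/3$, so we must sharpen~\eqref{eq:JD}. We
claim that, whenever $0\leq\psi\leq1$, $\psi'\geq\psi$, and
$0\leq Z'\leq\min\{Z,1\}$,
\begin{equation}\label{eq:point}
 \psi\log\frac Z\psi+\psi'\log\frac{Z'}{\psi'}\leq\log(1+Z)+\delta .
\end{equation}
There are three cases.
\begin{itemize}
\item If $Z\leq1$, then by~\eqref{eq:basic} the left-hand side is at most
$2\omega Z\leq Z+\delta$, and $Z\leq\log(1+Z)$.
\item If $Z>1$ and $\psi\leq1/2$, then it is at most
$\frac12\log Z+2\omega=\log(2\sqrt Z)+\delta$, and $2\sqrt Z\leq1+Z$.
\item If $Z>1$ and $\psi>1/2$, then its second term is at most
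$\eta(\psi')\leq\eta(\psi)\leq\eta(1-\psi)$, and \eqref{eq:logsum} applies. (The
function $\eta$ decreases on $[1/2,\infty)$, and $\eta(1-\psi)-\eta(\psi)$ is
concave on $[1/2,1]$ and vanishes at the endpoints.)
\end{itemize}

Fix a letter in the support of $\pi$, take $Z'=\nu Z=\nu(x|Y)$, and apply $\E_x$
to~\eqref{eq:point}. If $q\leq1/2$, the choice $\psi'=\psi/(2q)$ yields
\begin{equation}\label{eq:sharp}
 J+\frac12\log\frac1\nu\geq\Bigl(1+\frac1{2q}\Bigr)D+\frac12\log\min\{2q,1\}-\delta .
\end{equation}
If $q>1/2$, the choice $\psi'=\psi$ yields $J+q\log(1/\nu)\geq2D-\delta$.
Averaging this with $J\geq D$, using the weights $1/(2q)$ and $1-1/(2q)$, again
yields~\eqref{eq:sharp}.

From \eqref{eq:var}, \eqref{eq:sharp}, and $D\geq cw$ we now obtain
\begin{align}
 I(\pi)+\frac12H(\pi)
 &\geq\sum\pi\Bigl(J+\frac12\log\frac1\nu-\frac32\log w\Bigr)-2\nonumber\\
 &\geq(c-4)\sum\pi\Bigl(w+\frac z2\Bigr)+\sum\pi F-2-\delta\nonumber\\
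 &\geq c-6-\delta+\sum\pi F,\label{eq:F}
\end{align}
where the last step uses $c\geq4$ and~\eqref{eq:mom}, and where
\[
 F=4w+2z-\frac32\log w+\frac12\log\min\{2q,1\}.
\]
Let $\mu=2-\frac12\log e=1.2786\ldots$ We show that
\begin{equation}\label{eq:541}
 F+\mu\Bigl(\frac1z-1\Bigr)\geq5.41 .
\end{equation}
If $q\leq1/2$, substitute $q=w/z$ and use $\log z\leq(z-1)\log e$
and~\eqref{eq:basic}. The left-hand side is then seen to be at least
\[
 (4w-\log w)+\frac52+\mu\Bigl(z+\frac1z-2\Bigr)\geq\log\frac4\omega+\frac52
 =5.413\ldots
\]
If $q>1/2$, it equals
\[
 \frac32\Bigl(\frac{8w}3-\log w\Bigr)+2z+\frac\mu z-\mu
 \geq\frac32\log\frac8{3\omega}+2\sqrt{2\mu}-\mu=5.413\ldots
\]
This proves~\eqref{eq:541}. Because $\sum\pi/z\leq\sum\nu q=1$, it follows that
$\sum\pi F\geq5.41$. By~\eqref{eq:F},
\[
 I(\pi)+\frac12H(\pi)\geq c-0.59-\delta>c-\frac23,
\]
which is~\eqref{eq:g3}.

For every $c\geq2$ we have thus found a PMF satisfying~\eqref{eq:good}, and
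Lemma~\ref{lem:mix} establishes~\eqref{eq:main}.

\subsection{Converse Part}

The channels of Section~\ref{sec:family} are deterministic given the state. With
$N_1=N_2=1$ and $\tau=\theta$, Lemma~\ref{lem:family} gives
\[
 \Ccog\geq\log N,\qquad \Ccrib\leq\frac k{2k-1}\log N+O(1).
\]
Letting $N\to\infty$ shows that no larger constant is possible
in~\eqref{eq:main}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:region}}\label{sec:region}

\subsection{Direct Part}

Let $(a,b)$ satisfy~\eqref{eq:region}, and take $N_1=\lceil N^a\rceil$ in
Section~\ref{sec:family}. Since $1/k\leq a\leq1$, \eqref{eq:excog}
and~\eqref{eq:exobl} give, irrespective of $N_2$,
\[
 \Ccog=\log N+O(1),\qquad \Cobl=a\log N+O(1).
\]
If $b<1$, let $\tau=(1-b)/b$ and $N_2=\lceil N^{1/\tau}\rceil$. By
\eqref{eq:region}, $\tau\leq\theta$ and $(1+\tau)a\leq1$, so \eqref{eq:excrib}
gives $\Ccrib\leq b\log N+O(1)$. In the other direction, $\Ccog\geq\log N$ and
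$\log|\set X|\geq\tau^{-1}\log N$, so \eqref{eq:easy} gives $\Ccrib\geq b\log N$.
If $b=1$, let $N_2=2^N$; then $\Ccrib/\Ccog\to1$ by \eqref{eq:easy}
and~\eqref{eq:order}. In either case the ratios converge to $(a,b)$ as
$N\to\infty$.

\subsection{Converse Part}

We first prove~\eqref{eq:nohelp}. If $|\set X|<k$, its right-hand side is
negative, because $\Ccog/k<(\log k)/k\leq\Hb(1/k)$. Otherwise
Section~\ref{sec:lists} applies. Choosing $w\equiv1/k$ in~\eqref{eq:var} and
using \eqref{eq:JD} and~\eqref{eq:sums},
\[
 C_0\geq\sum\frac\nu k\bigl(D+(1-q)\log(k-1)-\log k\bigr)
 \geq\frac1k\,\Ccog-\Hb(1/k).
\]
Along any sequence with $\Ccog\to\infty$, this and~\eqref{eq:order} imply
$1/k\leq a\leq b\leq1$. The remaining inequality in~\eqref{eq:region} follows
from Theorem~\ref{th:main}.\hfill\IEEEQED

\end{document}
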